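\documentclass[letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\vb}{{\bm{\beta}}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of the Regret Bound for\\
Time-Varying Gaussian Process Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret guarantee of Nguyen et al.\ for tuning the Thermodynamic Variational
Objective with a time-varying Gaussian process bandit rests on a discretization
of the domain and on an eigenvalue perturbation theorem. This paper gives a
short, self-contained proof that uses neither. We replace the grid by one random
point near the maximizer, and we bound the information gain by one application
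of $\log x\le x-1$. The shorter argument also proves more: for blocks of length
$N$ and drift rate $\omega$, the term $N^{5/2}\omega$ in the bound becomes
$N^2\omega/4$. We also correct a misprinted constant in the statement.
\end{abstract}

\section{Introduction}

Deep latent variable models such as the Variational Autoencoder \cite{kingma} are
trained by maximizing a lower bound on the log evidence. The Thermodynamic
Variational Objective (TVO) \cite{masrani} is one such bound. It is a Riemann sum
whose nodes, the integration schedule, must be supplied by the user.
\citet{nguyen} let a time-varying Gaussian process (GP) bandit pick the nodes
during training. Their Theorem~1 bounds its regret in terms of the maximum
information gain. They bound this gain by cutting the rounds into blocks of
length $N$, each of which costs the static gain $\gamma_N^{\vb}$ plus a penalty
for the drift rate $\omega$ of the reward.

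In this work, we revisit the proof of that guarantee. Its first half is the
analysis of \citet{srinivas}, as adapted by \citet{bogunovic}. A grid is laid
over the domain in every round, confidence intervals are made simultaneous over
the grid, and the maximizer is rounded to a grid point. The second half separates
the blocks by the chain rule for mutual information, bounds the Frobenius
distance between the drifting and static kernel matrices, and passes to their
eigenvalues by Mirsky's theorem. This gives a penalty of order $N^3\omega$
\cite{bogunovic}, which \citet{nguyen} lower to $N^{5/2}\omega$ using the Jensen
and Cauchy--Schwarz inequalities. The same order follows from \citet{imamura}.
The closest recent work, by \citet{mandl}, reaches order
$N^2\omega(\gamma_N^{\vb})^{1/2}$. Their regret analysis, which treats a constant
exploration parameter, keeps the grid.

Our contribution is to replace each half by one observation. First, if the
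maximizer is moved a fraction $\eta$ of the way toward an independent uniform
point, its conditional density is at most $\eta^{-d}$ times the uniform one. A
confidence interval at a single point is then enough, and there is no grid to
construct. Second, within a block, the reward is a multiple of the block's first
reward function plus an uncorrelated remainder of small variance. A single
inequality for $\log\det$ then both separates the blocks and charges the
remainder its total variance, with no perturbation theory or matrix norms.

Several ingredients are borrowed. The optimism argument and the summation of
posterior variances are from \cite{srinivas}, and the use of blocks is from
\cite{bogunovic}. Shrinking a convex set toward an optimum is the volume argument
of \citet{blum} for universal portfolios; see also \cite{hazan}. Information gain
was split along a sum of kernels by \citet{krause}, and \citet{vakili} pay for a
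spectral tail by its trace. The inequality for $\log\det$ is classical, and what
we add is the choice of the matrix at which to apply it.

We recall the bandit problem in \S\ref{sec:bandit}, then set up the model and
state the theorem in \S\ref{sec:gp}. The proof is in Appendix~\ref{app:proof},
and Appendix~\ref{app:constant} explains the corrected constant.

\section{From Integration Schedules to Regret}\label{sec:bandit}

A schedule is a vector $\vb$ in a compact convex set $\cD\subset[0,1]^d$. The
main example is the set of sorted vectors, on which the sorting map in the kernel
of \cite{nguyen} is the identity. We allow $\cD$ to have empty interior, as it
does when the first node is pinned at zero.

Training for $T$ epochs with an update every $w$ epochs gives $n=T/w$ rounds. In
round $t$ the bandit picks $\vb_t\in\cD$ and observes
$y_t=f_t(\vb_t)+\epsilon_t$, where the reward $f_t$ models the gain in log
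evidence over that round. The noises $\epsilon_t\sim\mathcal N(0,\sigma_f^2)$,
with $\sigma_f>0$, are independent of each other and of the rewards. Writing
$\vb_t^*$ for a maximizer of $f_t$ on $\cD$, the instantaneous and cumulative
regrets are
\[
 r_t=f_t(\vb_t^*)-f_t(\vb_t),\qquad R_n=\sum_{t=1}^n r_t .
\]
No other property of the TVO enters the theorem.

\section{Bounding Regret with Gaussian Processes}\label{sec:gp}

\subsection{Time-varying Model and Acquisition Rule}

As in \cite{bogunovic,nguyen}, the rewards form a centered GP with covariance
\begin{equation}\label{eq:kernel}
 \mathrm{Cov}\bigl(f_t(\vb),f_{t'}(\vb')\bigr)=k_\beta(\vb,\vb')\,\rho^{|t-t'|},
 \qquad \rho=\sqrt{1-\omega},\quad \omega\in[0,1],
\end{equation}
where $k_\beta(\vb,\vb)\le1$ and $0^0=1$. For given points $\vb_1,\vb_2,\dots$,
put $\bm K_t=[k_\beta(\vb_i,\vb_j)\rho^{|i-j|}]_{i,j\le t}$,
$\bm k_t(\vb)=[k_\beta(\vb_i,\vb)\rho^{t-i}]_{i<t}$ and
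$\bm y_{t-1}=[y_i]_{i<t}$. The predictive mean and variance for round $t$ are
\begin{align}
 \mu_t(\vb)&=\bm k_t(\vb)^{\top}(\bm K_{t-1}+\sigma_f^2\bm I)^{-1}\bm y_{t-1},\\
 \sigma_t^2(\vb)&=k_\beta(\vb,\vb)
   -\bm k_t(\vb)^{\top}(\bm K_{t-1}+\sigma_f^2\bm I)^{-1}\bm k_t(\vb)\in[0,1].
   \label{eq:var}
\end{align}
Given exploration parameters $\kappa_t\ge0$, the algorithm plays
\begin{equation}\label{eq:rule}
 \vb_t\in\argmax_{\vb\in\cD}u_t(\vb),\qquad u_t=\mu_t+\sqrt{\kappa_t}\,\sigma_t .
\end{equation}
All ties are broken measurably. Each $\vb_t$ is determined by $\bm y_{t-1}$, so
conditioning on one observation at a time gives the same posterior as for a fixed
design: given $\bm y_{t-1}$, the value $f_t(\vb)$ has law
$\mathcal N(\mu_t(\vb),\sigma_t^2(\vb))$.

\subsection{Information Gain}

The maximum information gain is
\[
 \gamma_n=\sup_{\vb_1,\dots,\vb_n\in\cD}\tfrac12\log\det(\bm I+\sigma_f^{-2}\bm K_n),
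\]
and the static gain $\gamma_n^{\vb}$ is the same quantity for $\omega=0$. By
\eqref{eq:var}, the Schur complement of $\bm I+\sigma_f^{-2}\bm K_{t-1}$ in
$\bm I+\sigma_f^{-2}\bm K_t$ is $1+\sigma_f^{-2}\sigma_t^2(\vb_t)$. Hence, for
every sequence of points,
\begin{equation}\label{eq:det}
 \log\det(\bm I+\sigma_f^{-2}\bm K_n)
 =\sum_{t=1}^n\log\bigl(1+\sigma_f^{-2}\sigma_t^2(\vb_t)\bigr).
\end{equation}
The terms are nonnegative, so both gains are nondecreasing in $n$.

\subsection{Convergence Analysis}

We now state the guarantee of \cite[Theorem~1]{nguyen}, together with a stronger
form of the bound on $\gamma_n$ that accompanies it.

\begin{theorem}\label{thm:main}
Let $\cD\subset[0,1]^d$ be compact and convex, and let the rewards follow
\eqref{eq:kernel}. Suppose that each $f_t$ is almost surely continuously
differentiable and that, for some $a,b>0$,
\begin{equation}\label{eq:tail}
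 \Pr\Bigl(\sup_{\vb\in\cD}\bigl|\partial f_t(\vb)/\partial\beta^{(j)}\bigr|\ge L\Bigr)
 \le a e^{-(L/b)^2}\qquad(L\ge0,\ t\le n,\ j\le d).
\end{equation}
Fix $\delta\in(0,1)$, let $C_1=8/\log(1+\sigma_f^{-2})$, and run \eqref{eq:rule}
with
\[
 \kappa_t=2\log\frac{\pi^2t^2}{2\delta}
 +2d\log\Biggl(dbt^2\sqrt{\log\frac{da\pi^2t^2}{2\delta}}\Biggr).
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
 R_n\le\sqrt{C_1\,n\,\kappa_n\,\gamma_n}+2 .
\end{equation}
Moreover, for every $N\in\{1,\dots,n\}$,
\begin{equation}\label{eq:gain}
 \gamma_n\le\Bigl\lceil\frac nN\Bigr\rceil
 \Bigl(\gamma_N^{\vb}+\tfrac14\sigma_f^{-2}N(N-1)\,\omega\Bigr).
\end{equation}
\end{theorem}

\paragraph{Relation to Earlier Statements:}
Inequality \eqref{eq:gain} implies the bound
$\gamma_n\le(1+n/N)(\gamma_N^{\vb}+\sigma_f^{-2}N^{5/2}\omega)$ of \cite{nguyen}.
Inequality \eqref{eq:regret} is their regret bound, with one correction. They
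print $C_1=8/\log(1+\sigma_f^{2})$, whereas the result they invoke,
\cite[Theorem~4.3]{bogunovic}, has $\sigma_f^{-2}$. For $\sigma_f\le1$ our
statement implies the printed one, and for large $\sigma_f$ the printed one is
false (Appendix~\ref{app:constant}). The normalization $k_\beta(\vb,\vb)\le1$ is
assumed in \cite{bogunovic} and holds for the kernel of \cite{nguyen}. We use
\eqref{eq:tail} at only one level $L_t$ in each round, the one built into
$\kappa_t$.

For a single block, the penalty stated in \cite[\S4.1]{mandl} is
$\sigma_f^{-2}\omega N\bigl((N^2-1)\gamma_N^{\vb}/12\bigr)^{1/2}$. The penalty in
\eqref{eq:gain} is no larger once $\gamma_N^{\vb}\ge3/4$, and it does not depend
on the spatial kernel. Our comparisons with \cite{mandl} refer to the statements
and the proof outline in its main text.

\paragraph{Rates:}
Fix all parameters other than $n$ and $\omega$. The exponentiated quadratic
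kernel has $\gamma_N^{\vb}=\mathcal O(\log^{d+1}(N+1))$
\cite[Theorem~5]{srinivas}. Taking $N=\min\{n,\lceil\omega^{-1/2}\rceil\}$ gives
$R_n=\mathcal O(\sqrt n+n\omega^{1/4})$ up to powers of $\log n$, the same
exponent of $\omega$ as in \cite{mandl}. This bound is sublinear when $\omega$ is
zero or polynomially small in $n$, but not for fixed $\omega>0$. If instead
$\gamma_N^{\vb}=\mathcal O(N^q)$ with $0<q<1$, take
$N=\lceil\omega^{-1/(2-q)}\rceil$. For $n\ge N$ this gives
$\gamma_n/n=\mathcal O(\omega^{(1-q)/(2-q)})$, which improves on the exponent
$2(1-q)/(4-q)$ of \cite{mandl}.

\section{Conclusion}

We have derived the regret guarantee for the time-varying GP bandit from a
Gaussian tail bound at two points per round and elementary facts about
determinants, and obtained a smaller drift penalty along the way. Like the
original theorem, ours assumes that the rewards are drawn from the GP that the
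algorithm uses. It does not cover hyperparameters that are refitted during
training, as they are in the experiments of \cite{nguyen}.

\begin{thebibliography}{11}

\bibitem[Blum and Kalai(1999)]{blum}
A.~Blum and A.~Kalai.
Universal portfolios with and without transaction costs.
\emph{Machine Learning}, 35:193--205, 1999.

\bibitem[Bogunovic et~al.(2016)]{bogunovic}
I.~Bogunovic, J.~Scarlett, and V.~Cevher.
Time-varying Gaussian process bandit optimization.
In \emph{AISTATS}, 2016. arXiv:1601.06650.

\bibitem[Hazan et~al.(2007)]{hazan}
E.~Hazan, A.~Agarwal, and S.~Kale.
Logarithmic regret algorithms for online convex optimization.
\emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Imamura et~al.(2020)]{imamura}
H.~Imamura, N.~Charoenphakdee, F.~Futami, I.~Sato, J.~Honda, and M.~Sugiyama.
Time-varying Gaussian process bandit optimization with non-constant evaluation
time. arXiv:2003.04691, 2020.

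\bibitem[Kingma and Welling(2014)]{kingma}
D.~P. Kingma and M.~Welling.
Auto-encoding variational Bayes. In \emph{ICLR}, 2014.

\bibitem[Krause and Ong(2011)]{krause}
A.~Krause and C.~S. Ong.
Contextual Gaussian process bandit optimization. In \emph{NeurIPS}, 2011.

\bibitem[Mandl and Kekkonen(2026)]{mandl}
M.~Mandl and H.~Kekkonen.
Sharper regret bounds for time-varying Gaussian process bandits with constant
exploration. arXiv:2608.18863, 2026.

\bibitem[Masrani et~al.(2019)]{masrani}
V.~Masrani, T.~A. Le, and F.~Wood.
The thermodynamic variational objective. In \emph{NeurIPS}, 2019.

\bibitem[Nguyen et~al.(2020)]{nguyen}
V.~Nguyen, V.~Masrani, R.~Brekelmans, M.~A. Osborne, and F.~Wood.
Gaussian process bandit optimization of the thermodynamic variational objective.
In \emph{NeurIPS}, 2020. arXiv:2010.15750.

\bibitem[Srinivas et~al.(2010)]{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger.
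Gaussian process optimization in the bandit setting: No regret and experimental
design. In \emph{ICML}, 2010. arXiv:0912.3995.

\bibitem[Vakili et~al.(2021)]{vakili}
S.~Vakili, K.~Khezeli, and V.~Picheny.
On information gain and regret bounds in Gaussian process bandits.
In \emph{AISTATS}, 2021.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We bound the regret of one round, sum over the rounds, and then bound the
information gain. We use the standard tail bound $\Pr(|Z|>c)\le e^{-c^2/2}$ for
$Z\sim\mathcal N(0,1)$ and $c\ge0$. We also use, for positive definite $\bm A$
and $\bm B$,
\begin{equation}\label{eq:tangent}
 \log\det\bm A\le\log\det\bm B+\tr\bigl(\bm B^{-1}(\bm A-\bm B)\bigr),
\end{equation}
which is $\log x\le x-1$ summed over the eigenvalues of
$\bm B^{-1/2}\bm A\bm B^{-1/2}$.

\begin{proof}
\textbf{One round.} Fix $t$ and put
\[
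 \delta_t=\frac{2\delta}{\pi^2t^2},\qquad
 L_t=b\sqrt{\log\frac{da}{\delta_t}},\qquad
 \eta=\frac1{dL_tt^2},\qquad\text{so that}\quad e^{-\kappa_t/2}=\delta_t\eta^d .
\]
We claim that, with probability at least $1-3\delta_t$,
\begin{equation}\label{eq:round}
 r_t\le2\sqrt{\kappa_t}\,\sigma_t(\vb_t)+t^{-2}.
\end{equation}
By \eqref{eq:tail} and the convexity of $\cD$, the function $f_t$ is
$dL_t$-Lipschitz for $\|\cdot\|_\infty$, except with probability at most
$\delta_t$. If $\eta>1$, this already gives $r_t\le dL_t<t^{-2}$. So let
$\eta\le1$. Draw $\bm U$ uniformly from $\cD$ (with volume taken in its affine
hull), independently of everything else, and set
\[
 \vb'=(1-\eta)\vb_t^*+\eta\,\bm U,\qquad
 F=\bigl\{\vb\in\cD:\ |f_t(\vb)-\mu_t(\vb)|>\sqrt{\kappa_t}\,\sigma_t(\vb)\bigr\}.
\]
Conditioning on $\bm y_{t-1}$ and $\bm U$ fixes both $\vb_t$ and $\bm U$, so by
the Gaussian tail bound each of them lies in $F$ with probability at most
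$\delta_t\eta^d\le\delta_t$. Conditioning instead on the rewards and noises fixes
$F$ and $\vb_t^*$, and leaves $\vb'$ uniform on $(1-\eta)\vb_t^*+\eta\cD$. This
is a subset of $\cD$ of relative volume $\eta^{\dim\cD}\ge\eta^d$. Therefore
\[
 \Pr(\vb'\in F)\le\eta^{-d}\Pr(\bm U\in F)\le\delta_t .
\]
Outside these three exceptional events,
\begin{align*}
 f_t(\vb_t^*)-t^{-2}
 &\le f_t(\vb') &&\|\vb'-\vb_t^*\|_\infty\le\eta\\
 &\le u_t(\vb')\le u_t(\vb_t) &&\vb'\notin F\text{ and }\eqref{eq:rule}\\
 &\le f_t(\vb_t)+2\sqrt{\kappa_t}\,\sigma_t(\vb_t) &&\vb_t\notin F,
\end{align*}
which is \eqref{eq:round}.

\medskip\noindent\textbf{All rounds.} Since $\sum_{t\ge1}3\delta_t=\delta$,
inequality \eqref{eq:round} holds for all $t\le n$ with probability at least
$1-\delta$. Concavity gives
$x\log(1+\sigma_f^{-2})\le\log(1+\sigma_f^{-2}x)$ on $[0,1]$, so \eqref{eq:det}
yields $4\sum_t\sigma_t^2(\vb_t)\le C_1\gamma_n$. As $\kappa_t\le\kappa_n$, the
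Cauchy--Schwarz inequality gives
\[
 R_n\le2\sqrt{\kappa_n}\sum_{t=1}^n\sigma_t(\vb_t)+\frac{\pi^2}6
 \le\sqrt{C_1n\kappa_n\gamma_n}+2 .
\]

\medskip\noindent\textbf{Information gain.} Fix deterministic points
$\vb_1,\dots,\vb_n$, and cut $\{1,\dots,n\}$ into $\lceil n/N\rceil$ intervals
$J$ of length at most $N$. If $J$ starts at round $s$, write
\[
 f_t=\rho^{t-s}f_s+h_t\qquad(t\in J).
\]
By \eqref{eq:kernel}, each $h_t$ is uncorrelated with the whole function $f_s$.
The $J\times J$ block of $\bm K_n$ is therefore
$\bm\Lambda_J\bm G_J\bm\Lambda_J+\bm E_J$, where
$\bm G_J=[k_\beta(\vb_i,\vb_j)]_{i,j\in J}$ is the static kernel matrix,
$\bm\Lambda_J=\diag(\rho^{t-s})_{t\in J}$, and $\bm E_J\succeq0$ is the
covariance matrix of $(h_t(\vb_t))_{t\in J}$. Comparing diagonals,
\begin{equation}\label{eq:trace}
 \tr\bm E_J\le\sum_{t\in J}\bigl(1-(1-\omega)^{t-s}\bigr)
 \le\sum_{t\in J}(t-s)\,\omega\le\tfrac12N(N-1)\,\omega .
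\end{equation}
Let $\bm B_J=\bm I+\sigma_f^{-2}\bm\Lambda_J\bm G_J\bm\Lambda_J$. Since
$\det(\bm I+\bm X\bm Y)=\det(\bm I+\bm Y\bm X)$ and
$\bm\Lambda_J^2\preceq\bm I$,
\begin{equation}\label{eq:static}
 \log\det\bm B_J
 =\log\det\bigl(\bm I+\sigma_f^{-2}\bm G_J^{1/2}\bm\Lambda_J^2\bm G_J^{1/2}\bigr)
 \le\log\det(\bm I+\sigma_f^{-2}\bm G_J)\le2\gamma_N^{\vb}.
\end{equation}
Apply \eqref{eq:tangent} to $\bm A=\bm I+\sigma_f^{-2}\bm K_n$ and the block
diagonal matrix $\bm B$ with blocks $\bm B_J$. Because $\bm B^{-1}$ is block
diagonal, only the diagonal blocks $\sigma_f^{-2}\bm E_J$ of $\bm A-\bm B$ enter
the trace. Thus
\begin{align*}
 \log\det\bm A
 &\le\sum_J\Bigl(\log\det\bm B_J+\sigma_f^{-2}\tr(\bm B_J^{-1}\bm E_J)\Bigr)
   &&\text{by }\eqref{eq:tangent}\\
 &\le\sum_J\Bigl(\log\det\bm B_J+\sigma_f^{-2}\tr\bm E_J\Bigr)
   &&\bm B_J^{-1}\preceq\bm I,\ \bm E_J\succeq0\\
 &\le\Bigl\lceil\frac nN\Bigr\rceil
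   \Bigl(2\gamma_N^{\vb}+\tfrac12\sigma_f^{-2}N(N-1)\,\omega\Bigr)
   &&\text{by }\eqref{eq:trace}\text{ and }\eqref{eq:static}.
\end{align*}
Halving and taking the supremum over the points proves \eqref{eq:gain}.
\end{proof}

\section{The Constant $C_1$}\label{app:constant}

This appendix is not needed for the proof. It shows that \eqref{eq:regret} cannot
hold for all $\sigma_f$ with the constant $8/\log(1+\sigma_f^{2})$ printed in
\cite{nguyen}.

Take $\cD=[0,1]$, $k_\beta(\beta,\beta')=\beta\beta'$, $\omega=1$ and
$\delta=1/2$. Then $f_t(\beta)=Z_t\beta$ with independent standard normal $Z_t$,
and \eqref{eq:tail} holds with $a=1$ and $b=\sqrt2$. Here $\mu_t=0$,
$\sigma_t(\beta)=\beta$ and $\kappa_t>0$, so the algorithm always plays
$\beta=1$. Its regret is $R_n=\sum_t\max(-Z_t,0)$, whatever the value of
$\sigma_f$. By the law of large numbers we can fix $n$ with $\Pr(R_n>3)>1/2$.
But $\gamma_n=\frac n2\log(1+\sigma_f^{-2})$, so with the printed constant the
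right side of \eqref{eq:regret} tends to $2$ as $\sigma_f\to\infty$. The printed
bound therefore fails for large $\sigma_f$.

The same example shows that the kernel must be normalized. Multiplying the
rewards and $b$ by $c\to\infty$, with $n$ and $\sigma_f$ fixed, multiplies $R_n$
by $c$, while the right side of \eqref{eq:regret} is $\mathcal O(\log c)$.

\end{document}
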